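# Spectral Rigidity of Two Weakly Interacting Particles in a Chaotic Dot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two particles with a Hubbard interaction $U$ on $n$ sites, when the one particle Hamiltonian is a GUE matrix and nothing else is random. Let $\Delta_1,\Delta_2$ be the one and two particle level spacings and $\Gamma\propto U^2$ the golden rule width. If $\Gamma/\Delta_2$ has a finite positive limit, we prove that the bulk levels have the same limiting point process as a Gaussian matrix with a preferential basis. If $\Delta_2\ll\Gamma\ll\Delta_1$, we prove the Breit–Wigner law and find the asymptotic number variance for intervals of length $\Delta_2\ll\ell\ll\Delta_1$. Here $\ll$ means smaller by a fixed, arbitrarily small power of $n$. The variance leaves the Wigner–Dyson logarithm at an energy $E_U$ of order $[\Gamma\Delta_2\log(\Gamma/\Delta_2)]^{1/2}$. Thus, in this golden rule regime, $E_U$ is proportional to $|U|$ up to a logarithm, and is much smaller than $\Gamma$.

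---

For one particle in a disordered metal, the Thouless energy has two meanings. It is the inverse of the time needed to explore the sample, and it is the largest energy on which the spectrum has Wigner–Dyson rigidity [1]. This is why one can read a conductance from the variance $\Sigma_2(\ell)$ of the number of levels in an interval of length $\ell$.

For two interacting particles (TIP), Shepelyansky [2] and Imry [3] predicted an enhanced localization length, governed by the width $\Gamma$ which the interaction gives to product states. Weinmann and Pichard [4] asked whether this width again has a spectral meaning. They replaced the TIP Hamiltonian by a Gaussian matrix with a preferential basis (GMPB, also called the Rosenzweig–Porter model). They measured the energy $E_U$ at which $\Sigma_2$ exceeds the random matrix value by a given percentage, and argued that $E_U\propto|U|$ for $\Gamma<\Delta_2$, while $E_U\approx\Gamma\propto U^2$ for $\Gamma>\Delta_2$.

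The GMPB model is now well understood. Its two point function was computed in [5,6], and a scale linear in the coupling, distinct from $\Gamma$, was identified in [6]. Its form factor and the function $\mathcal V$ below appear in [7,8]. Rigorous results on its mesoscopic fluctuations and eigenvectors are found in [9–11]. All these works use independent matrix elements. In the TIP problem, about $n^4$ elements are functions of only $n^2$ random variables, and the interaction has rank $n$. For that problem we know only of numerical and non-rigorous work, such as [4,12], apart from a Poisson limit for two independent non-interacting systems [13].

We treat the interacting Hamiltonian itself. The region explored by one particle is modelled by an $n\times n$ GUE matrix $h$ with $\mathbb E|h_{pq}|^2=1/n$ and levels $\epsilon_A$, so that $\Delta_1\asymp1/n$. The symmetric two particle space has dimension $N=n(n+1)/2$. It has two orthonormal bases: the *site states* $x=|pq\rangle$, and the *product states* $y=|AB\rangle$ with energies $\epsilon_y=\epsilon_A+\epsilon_B$. Writing $\hat T=T\otimes1+1\otimes T$, we set
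$$H=\hat h+UV,\qquad V=P-\frac nN,\qquad P=\sum_p|pp\rangle\langle pp| .$$
The constant $n/N$ only translates the levels $\lambda_\alpha$ of $H$.

Let $\rho$ be the convolution of the semicircle density $\rho_{\rm sc}$ with itself, and $m(z)=\int\rho(t)(t-z)^{-1}dt$. Fix $E\in(-4,4)$ and put
$$m=m(E+i0),\qquad \Delta_2=\frac1{N\rho(E)},\qquad \Gamma=2\pi\rho(E)U^2\frac nN,\qquad g=\frac\Gamma{\Delta_2}=2\pi\rho(E)^2U^2n .$$
We let $n\to\infty$ in two regimes:

(i) $g\to g_0\in(0,\infty)$;

(ii) $n^{-1/2+\gamma}\le|U|\le n^{-\gamma}$ for a fixed $\gamma>0$.

In regime (i) the GMPB description of the local statistics is exact (Theorem 2). Our main result (Theorem 3) is that in regime (ii), for $n^{\gamma/2}\le\ell/\Delta_2\le n^{1-\gamma}$,
$$\Sigma_2(\ell)=(1+o(1))\Big[\frac1{\pi^2}\log\frac\ell{\Delta_2}+g\,\mathcal V\Big(\frac\ell\Gamma\Big)\Big],\qquad \mathcal V(t)=\frac{2t\arctan t-\log(1+t^2)}\pi .\tag{1}$$

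The proofs use integration by parts on the unitary group, as in [14], and characteristics, as in [10,11]. At the smallest scales we obtain loop equations from a two resolvent estimate, following [15,16], and moment bounds from loop equations, following [17].

We write $X\prec Y$ or $X=O_\prec(Y)$ if $\mathbb P(|X|>n^\varepsilon Y)\le n^{-D}$ for all $\varepsilon,D>0$ and large $n$. The constants $c,C>0$ may change from line to line. Our resolvent quantities and their derivatives are polynomially bounded. Hence such estimates hold simultaneously in the parameters and pass to expectations.

Before switching on the interaction, we describe the free levels. Let $s_0(w)=N^{-1}\sum_y(\epsilon_y-w)^{-1}$. For real $F$, let $Z_F=\sum_yF(\epsilon_y)$, restricted to $\epsilon_A,\epsilon_B\in[-3,3]$. This restriction is void outside an event of probability $O(e^{-cn})$. Norms of $F$ are taken on $[-6,6]$.

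**Lemma 1.**

*(a) $\mathbb EZ_F=N\int F\rho+O(n^{5/3}\|F\|_1)$ and $\operatorname{Var}Z_F=N\int F^2\rho+O(n^{5/3}\|F\|_2^2+n^3\|F\|_1^2)$.*

*(b) The points $(\epsilon_y-E)/\Delta_2$ converge to a unit Poisson process.*

*(c) If $n^{-2+\gamma}\le\ell\le Cn^{-1-\gamma}$, $|F|\le C$, $\|F\|_1\le C\ell$ and $\operatorname{Var}Z_F\ge cN\ell$, then $Z_F$ is asymptotically Gaussian.*

*(d) With probability $1-O(n^{-D})$ for every $D$, the spectrum of $h$ is regular in the following sense: $\|h\|\le3$, each interval of length $1/n$ contains at most $\log n$ levels, and $|s_0(w)-m(w)|\le n^{-\gamma/5}$ for $\operatorname{Im}w\ge n^{-2+3\gamma/2}$.*

*Proof.* The $\epsilon_A$ form a determinantal process with a projection kernel $K$. Standard Hermite estimates and the Christoffel–Darboux formula give [18]
$$K(t,t)\le Cn,\qquad\int\Big|\frac{K(t,t)}n-\rho_{\rm sc}(t)\Big|dt\le Cn^{-1/3},\qquad|K(t,t')|\le\frac{Cn^{1/3}}{|t-t'|}.$$
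The terms $A=B$ have mean $O(n\|F\|_1)$ and variance $O(n\|F\|_2^2)$, and may be dropped. The formula for the mean follows from $\int\min(n^2,n^{2/3}t^{-2})dt=O(n^{4/3})$.

Expanding the determinants writes the $k$th cumulant as a sum of connected diagrams. The vertices are distinct levels. They are joined by $k$ edges $F(t+t')$ and by cycles of kernels. The diagrams with two vertices give the mean of $Z_{F^k}$.

For $k=2$, any other diagram has either a shared vertex or two kernels joining different edges. In the second case bound their product by the sum of their squares, and use $\int K(t,t')^2dt'\le Cn$. Both cases give $O(n^3\|F\|_1^2)$, proving (a).

Suppose $|F|\le C$ and $\|F\|_1\le C\ell$. Consider a diagram with $v$ vertices whose $F$-edges form $j$ components. Integrate along a spanning tree containing $j-1$ kernels, using $\int_{-3}^3|K(t,t')|dt'\le C\sqrt n$. The diagram is at most
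$$C(n\ell)^{v-2j}(n^2\ell)^jn^{-(j-1)/2}.$$
For $\ell=n^{-2}$ only $v=2$ survives, which gives (b). In (c), the normalized cumulant is $O((N\ell)^{1-k/2}+n^{1/2}(n\ell)^{k/2})$. It vanishes for all large $k$, which implies asymptotic normality [19].

For (d), the count in an interval of length $1/n$ has $k$th factorial moment at most $C^k$. This gives the bound $\log n$. Next cut the axis into cells of length $n^{-2+\gamma/2}$, with counts $N_i$ truncated at $\log n$. These are negatively associated [20]. For fixed $j$, so are the products $N_iN_{j-i}$, $i<j/2$, since they involve disjoint cells. Their sum has mean $O(n^{\gamma/2})$, so by Bernstein's inequality its fluctuation is $O_\prec(n^{\gamma/4})$.

Summing over $j$, the number of $\epsilon_y$ in any interval of length $n^{-2+\gamma}$ differs from its mean by $O_\prec(n^{3\gamma/4})$. This includes the boundary values of $j$ and the pairs inside one cell. Summing over such intervals and using (a) gives $s_0(w)-m(w)\prec n^{-\gamma/4}$. ∎

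Given the $\epsilon_A$, the eigenvector matrix $W$ of $h$ is Haar distributed. Differentiate along $W\mapsto e^{\tau T}W$ for anti-Hermitian $T$, extend complex linearly in $T$, and call $D_{qp}$ the derivative for $T=e_{qp}=|q\rangle\langle p|$. For $G=G(u,z)=(\hat h+uV-z)^{-1}$, a product state $y$ and $p\ne q$,
$$\mathbb E\,D_{qp}F=0,\qquad D_{qp}y=\hat e_{qp}y,\qquad D_{qp}G=[\hat e_{qp},G]+uGC_{qp}G,\tag{2}$$
$$C_{qp}=[\hat e_{qp},P]=\sqrt2\,\big(|pq\rangle\langle pp|-|qq\rangle\langle pq|\big).$$
Here $\hat e_{qp}$ moves a particle from $p$ to $q$, with a factor $\sqrt2$ if the initial or final state is doubly occupied.

We use two more facts about Haar measure on $\mathrm U(k)$. First, all $L^j$ norms of a polynomial of bounded degree are bounded by a constant times its $L^2$ norm, uniformly in $k$. This is hypercontractivity: the logarithmic Sobolev constant is $O(1/k)$ [21], and the relevant Laplace eigenvalues are $O(k)$.

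Second, the operators on ${\rm Sym}^2\mathbb C^k$ split into three irreducible parts: the scalars, the $\hat T$ with $\operatorname{Tr}T=0$, and a part of dimension of order $k^4$. Define the one particle reduction $\varrho(A)$ by $\operatorname{Tr}\hat TA=\operatorname{Tr}T\varrho(A)$, so that $\varrho(\hat T)=(k+2)T$ for traceless $T$. Schur orthogonality then shows that a random operator $A$ and a random vector $v$ with $\mathrm U(k)$-invariant laws satisfy
$$A_{xx'}\prec k^{-2}\big(|\operatorname{Tr}A|+\|A\|_{\rm HS}+\|\varrho(A)\|_{\rm HS}\big),\qquad v(x)\prec\|v\|/k .\tag{3}$$

We first look at the eigenstates, in regime (ii). Write $\eta=|\operatorname{Im}z|$ and
$$s=\frac1N\operatorname{Tr}G,\qquad d=\frac1n\operatorname{Tr}PG,\qquad\sigma_u(\mu)=\frac nN\frac{u^2\mu}{1+u\mu},\qquad\sigma=\sigma_U(m).$$
Thus $\operatorname{Im}\sigma=(1+O(U))\Gamma/2$. For a regular spectrum, $\operatorname{Im}z\ge0$ and $|z-E|\le C/n$, the equation
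$$\mu=s_0\big(z+\sigma_U(\mu)\big)\tag{4}$$
has a unique solution $\mu(z)=m+O(n^{-c})$ near $m$, analytic in $z$. Indeed, Cauchy's estimate gives $\Gamma|s_0'|\le n^{-c}$ there, so the right side is a contraction. We reflect $\mu$ to the lower half plane.

**Theorem 1.** *In regime (ii), condition on any regular spectrum. For $u=U$, $|\operatorname{Re}z-E|\le1/n$, $1/N\le\operatorname{Im}z\le1/n$ and every product state $y$,*
$$G_{yy}-\frac1{\epsilon_y-z-\sigma}\prec\big((N\eta)^{-1/2}+n^{-c}\big)\operatorname{Im}\frac1{\epsilon_y-z-\sigma},\qquad s-\mu\prec\frac1{N\eta}.\tag{5}$$

The first estimate is the Breit–Wigner law. The second says that the levels are rigid around positions determined by the $\epsilon_A$.

To prove it we let $u$ run from $0$ to $U$. Fix $\nu>0$, a small $c_1$ and a large $C_1$. Let $\mathcal D$ be the set of $(u,z)$ with
$$|\operatorname{Re}z-E|\le \frac{C_1}n+C_1\Gamma\Big(1-\frac{u^2}{U^2}\Big),\qquad n^{-2+\nu}+c_1\Gamma\Big(1-\frac{u^2}{U^2}\Big)\le\operatorname{Im}z\le2 .$$
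Since the constants can be relaxed, we may apply Cauchy's estimate to bounds proved on $\mathcal D$ when $\eta\le C/n$. Put
$$\Lambda=(N\eta)^{-1/2}+n^{-1/2},\qquad w=z+\sigma_u(m),\qquad L_y=\operatorname{Im}\frac1{\epsilon_y-w},\qquad M=s(1+usP)^{-1}.$$
Note that $\operatorname{Im}w\asymp\eta+\Gamma$. Set $\omega_y=(L_y/N\eta)^{1/2}$ for product states and $\omega_x=\Lambda$ for site states.

Let $\varphi=n^\delta$, with $\delta$ small in terms of $\gamma$ and $\nu$. In the next two lemmas we assume that, outside an event of probability $O(n^{-D})$ for every $D$,
$$\max_{x,x'}|G_{xx'}|\le C\varphi,\qquad\operatorname{Im}G_{yy}\le C\varphi^2L_y\tag{6}$$
on the part of $\mathcal D$ above some height. The conclusions hold on that part, and the exponents in $\varphi^C$ are absolute.

**Lemma 2.** *We have $\Lambda_*:=\max|(G-M)_{xx'}|\prec\varphi^C\Lambda$, $\;|G_{xy}|+|G_{yx}|\prec\varphi^C\omega_y$, and*
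$$n^{-2}\|\varrho(G)\|_{\rm HS}\prec\varphi^C(g^{-1/2}+|U|\Lambda).\tag{7}$$

*Proof.* Since $G$ commutes with $\hat h+uV$,
$$|[h,\varrho(G)]_{pq}|=|u\operatorname{Tr}[\hat e_{qp},P]G|\le C|U|\Lambda_* .$$
In the eigenbasis of $h$, the part of $\varrho(G)$ with $|\epsilon_A-\epsilon_B|>1/n$ therefore has Hilbert–Schmidt norm at most $Cn^2|U|\Lambda_*$.

The remaining part has $O(\log n)$ entries per row, and $|\varrho(G)_{AB}|^2\le\varrho(|G|)_{AA}\,\varrho(|G|)_{BB}$. Use $|G|\le C\int_\eta^\infty\operatorname{Im}G(\operatorname{Re}z+i\eta')\,d\eta'/\eta'$, together with (6) and regularity. This gives $\operatorname{Tr}\varrho(|G|)\prec\varphi N$ and $\varrho(|G|)_{AA}\prec\varphi^2((\eta+\Gamma)^{-1}+n)$. Hence
$$n^{-2}\|\varrho(G)\|_{\rm HS}\prec\varphi^C\min(\Lambda,g^{-1/2})+|U|\Lambda_* .\tag{8}$$

Now fix a set $J$ of $k=\lceil\varphi\rceil$ sites, and let $P_J=\sum_{p\in J}|pp\rangle\langle pp|$. Let $G^J$ be the resolvent with $uP_J$ removed. On the block ${\rm Sym}^2\mathbb C^J$ the resolvent identity reads
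$$(1-uGP_J)(G^J-s)=(G-M)(1+usP_J).$$
Since $|U|k\varphi\ll1/k$, we get $G^J-s=G-M+O(\Lambda_*/k)$ entrywise on this block.

The law of the block of $G^J$ is $\mathrm U(k)$-invariant, because rotations of $\mathbb C^J$ commute with $P-P_J$. Apply (3) to its traceless part. The entries of $G-M$ in the block are then
$$\prec|{\rm av}\,(G_{pq,pq}-s)|+\big({\rm av}\,|G_{pq,p'r}|^2\big)^{1/2}+\big|{\rm av}\,G_{pq,pr}\overline{G_{p'q,p'r}}\big|^{1/2}+k^{-1/2}\Lambda_*,$$
where the averages run over distinct sites of $J$.

The law of $G$ is permutation invariant, so $J$ may be viewed as a random sample. By Azuma's inequality, replacing these averages by averages over all sites costs $O_\prec(k^{-1/4}\Lambda_*)$ in the last display. The three full averages are $O(\varphi/n)$, $O(\operatorname{Im}s/N\eta)$ and $O(n^{-4}\|\varrho(G)\|^2_{\rm HS}+\Lambda_*^2/n)$. Each entry lies in some block, so (8) gives
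$$\Lambda_*\prec\varphi^C\Lambda+(k^{-1/4}+|U|)\Lambda_* .$$
This proves the first claim and (7).

Likewise $(1-uGP_J)G^Jy=Gy$ on the block. The vector bound in (3) and sampling give $\|Gy\|_\infty\prec\|Gy\|/n+k^{-1/4}\|Gy\|_\infty$. Now use $\|Gy\|^2=\operatorname{Im}G_{yy}/\eta$. The same argument applies to $G^*$. ∎

From now on ${\rm av}$ denotes an average over distinct sites $p,q$. By (2), $D_{qp}s=(u/N)\operatorname{Tr}C_{qp}G^2\prec\varphi^C|U|\Lambda^2$.

**Lemma 3.** *Let $G_1,G_2$ be resolvents, or adjoints of resolvents, at two points of $\mathcal D$ where (6) holds. Let $\Lambda=\max(\Lambda_1,\Lambda_2)$ and*
$$\Theta=G_1\Big(\frac Pn-\frac{b_{12}}N\Big)G_2,\qquad b_{12}=\frac1{(1+u_1s_1)(1+u_2s_2)} .$$
*If each of $a,a'$ is a site or product state, then*
$$\Theta_{aa'}\prec\varphi^C(|U|\Lambda+n^{-1/2})\,\omega^{(1)}_a\omega^{(2)}_{a'},$$
*with an additional term $\varphi^C/n$ when $a=a'$ is a site state.*

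*Proof.* Write $\omega=\omega_a^{(1)}\omega_{a'}^{(2)}$. Take $p,q$ outside the at most four sites occupied by those of $a,a'$ which are site states. By (2) and Lemma 2,
$$D_{qp}(G_2)_{pq,a'}=\sqrt2\,(1+u_2s_2)(G_2)_{pp,a'}+O_\prec(\varphi^C|U|\Lambda\omega^{(2)}_{a'}),$$
$$D_{qp}(G_1)_{a,pp}=-\sqrt2\,(1+u_1s_1)^{-1}(G_1)_{a,pq}+O_\prec(\varphi^C|U|\Lambda\omega^{(1)}_a).$$
Put $Y_{pq}=(G_1)_{a,pp}(G_2)_{pq,a'}/(\sqrt2(1+u_2s_2))\prec\varphi^C\omega$. Then
$$\Theta_{aa'}={\rm av}\,D_{qp}Y_{pq}+O_\prec\big(\varphi^C(|U|\Lambda+n^{-1/2})\omega\big).$$
The omitted sites have weight $O(1/n)$. They are covered by this error, except for the term $\varphi^C/n$ in the statement. Furthermore,
$$D_{qp}\Theta_{aa'}=\Big(-\frac1nG_1C_{qp}G_2+u_1G_1C_{qp}\Theta+u_2\Theta C_{qp}G_2-\frac{D_{qp}b_{12}}NG_1G_2\Big)_{aa'}.$$
No diagonal site entry of $\Theta$ occurs on the right. Suppose all other entries satisfy $\Theta_{aa'}\prec\vartheta\omega$, as they do for $\vartheta=\varphi^C$. Then
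$$D_{qp}\Theta_{aa'}\prec\varphi^C(n^{-1}+|U|\Lambda\vartheta+U^2\Lambda^2)\,\omega,$$
and the same holds for the derivative of the complex conjugate.

Integrate by parts once in $\mathbb E|\Theta_{aa'}|^{2j}$ and use Young's inequality. As $j$ is arbitrary, $\vartheta$ can be replaced by $\varphi^C(|U|\Lambda+n^{-1/2}+(|U|\Lambda\vartheta)^{1/2})$. Iteration proves the lemma. ∎

*Proof of Theorem 1.* We show by descending induction on the height that, on $\mathcal D$,
$$\Lambda_*+|s-m(z)|+L_y^{-1}\big|G_{yy}-(\epsilon_y-w)^{-1}\big|\prec\varphi^C\Lambda+n^{-c}.\tag{9}$$
For $\eta\ge1$ this follows from $\|G(u,z)-G(0,z)\|\le|U|$ and Lemma 2. Suppose it holds for $\eta\ge\eta_1$. Harnack's inequality and $|\partial_\eta G_{xx'}|\le\max_x\operatorname{Im}G_{xx}/\eta$ give (6) for $\eta\ge\eta_1/\varphi$. So both lemmas apply there.

Consider the random curves
$$\frac{dz}{du}=\frac nN\big((1+us)^{-2}-1\big),\qquad\text{along which}\qquad\frac{dG}{du}=-n\Theta\quad(G_1=G_2=G).\tag{10}$$
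Follow one from a given point back to $u=0$. As long as $|s-m(z)|$ is below a small constant, the curve rises and stays in $\mathcal D$. Its height $\eta_u$ satisfies
$$\kappa_u:=N\eta_u\ge c\,(\kappa+n|U||U-u|),\tag{11}$$
where $\kappa=N\eta$ at the given point. By Lemma 3,
$$|dG_{yy}/du|\prec\varphi^Cn(|U|\Lambda+n^{-1/2})L_y/\kappa_u .$$
By (11), the coefficient of $L_y$ has integral $O_\prec(\varphi^C(\Lambda+g^{-1/2}))$. Since $N^{-1}\sum_yL_y\le C$, this also bounds the variation of $s$. At $u=0$ we have $s=s_0$, so regularity gives the bound on $s-m(z)$ in (9).

That bound is much smaller than the constant we assumed. Lowering the height continuously from $\eta_1$ to $\eta_1/\varphi$ therefore removes the assumption. Along the curve, $w$ varies by $O_\prec(\varphi^C\Lambda+n^{-c})\operatorname{Im}w$. So $L_y$ is nearly constant, and integrating $dG_{yy}/du$ completes (9).

Finitely many steps cover $\mathcal D$. As $\delta$ is arbitrary, all factors $\varphi^C$ may now be dropped. This gives the first estimate in (5) on $\mathcal D$.

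For the second estimate, (2) gives
$$2^{-1/2}D_{qp}G_{pq,pp}=G_{pp,pp}-G_{pq,pq}+uG_{pq,pq}G_{pp,pp}-uG_{pq,qq}G_{pq,pp}.$$
Averaging, we obtain
$$(1+us)d-s=2^{-1/2}{\rm av}\,D_{qp}G_{pq,pp}-u\mathcal X+O_\prec\big((|U|+\Lambda)/n\big),\tag{12}$$
$$\mathcal X={\rm av}\big[(G_{pq,pq}-s)(G_{pp,pp}-d)-G_{pq,qq}G_{pq,pp}\big]\prec\Lambda^2 .$$
Let $R=d-s/(1+us)$. Then
$$D_{qp}R=-n^{-1}\operatorname{Tr}C_{qp}G+u\operatorname{Tr}C_{qp}\Theta\prec\Lambda/n+|U|(|U|\Lambda+n^{-1/2})\Lambda^2 .$$
One integration by parts in $\mathbb E|R|^{2j}$ gives
$$R\prec|U|\Lambda^2+\Lambda n^{-1/2}.\tag{13}$$

Along (10) we have $ds/du=-(n/N)\partial_zR$. For $\eta\le C/n$, Cauchy's estimate bounds the variation of $s$ by
$$\int\big(n|U|\kappa_u^{-2}+\sqrt n\,\kappa_u^{-3/2}\big)|du|\prec\kappa^{-1}.\tag{14}$$
The curve thus ends at $z+\sigma_u(s)+O_\prec(\Gamma/\kappa)$, and $s=s_0(z+\sigma_u(s))+O_\prec(1/\kappa)$. The contraction property gives $s-\mu\prec1/\kappa$. This holds for every $u$, with $\sigma_u$ in place of $\sigma_U$ in (4).

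Finally, $\nu$ is arbitrary. For $u=U$, the step leading to (6) therefore extends (5) and Lemma 2 to $\eta\ge c/N$. It also gives $s\prec1/(N\eta)$ below that height. ∎

We now turn to the level statistics, taking the two regimes in turn.

**(i) $\Gamma$ of order $\Delta_2$.** The GMPB matrix to be compared with $H$ has $N$ independent diagonal energies of density $\rho$, to which one adds $(U\sqrt n/N)\mathsf X$. Here $\mathsf X$ is an independent $N\times N$ GUE matrix with $\mathbb E|\mathsf X_{ij}|^2=1$.

**Theorem 2.** *In regime (i), the point process $\sum_\alpha\delta_{(\lambda_\alpha-E)/\Delta_2}$ converges in law, in the vague topology. The corresponding process of the GMPB matrix has the same limit.*

*Proof.* Work in the product basis, with $\mathsf D=(\hat h-E)/\Delta_2$, $\mathsf V=UV/\Delta_2$ and $\mathsf v^2=g/2\pi$. Let $S(z)$ be the trace of the resolvent in these units. Let $F=f(S(z_1),\dots,S(z_k))$, with $f\in C_c^\infty$ and fixed $z_j$ in the upper half plane.

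*Replacing $\mathsf V$ by $\mathsf{vX}$.* Condition on a spectrum with $\operatorname{Tr}(1+|\mathsf D|)^{-1}\le\log^2n$. By Lemma 1(a), this event has probability $1-o(1)$. A direct computation gives $\sum_{p\ne q}[\hat e_{qp},C_{pq}]=4(n+1)V$. So $\mathsf V$ is a Laplace eigenfunction, and (2) yields a Stein identity, as in [22]. For any smooth $\Phi$,
$$\mathbb E[\mathsf V\,\Phi(\mathsf V)]=c_n\sum_{p\ne q}\mathbb E\big[C_{pq}\,\partial_{C_{pq}^*}\Phi\big],\qquad c_n=\frac{U^2}{4(n+1)\Delta_2^2}\asymp n^2 .\tag{15}$$

Its kernel is $\tau=c_n\sum(C_{pq})_{y_1y_2}\overline{(C_{pq})_{y_3y_4}}$. Since $\langle x|y\rangle\prec1/n$, each term is $O_\prec(n^{-2})$. Each derivative affects $O(n)$ terms. The Poincaré inequality and hypercontractivity give $\tau-\mathbb E\tau\prec n^{-1/2}$.

The orthogonal projection onto the operators $\hat T$ has entries $O(1/n)$, and $V$ is orthogonal to these operators. Schur orthogonality therefore gives
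$$\mathbb E\tau=\mathbb E\,\mathsf V_{y_1y_2}\overline{\mathsf V_{y_3y_4}}=\mathsf v^2\delta_{y_1y_3}\delta_{y_2y_4}+O(1/n).$$
In particular, the entries of $\mathsf V$ are $O_\prec(1)$.

Let $K=n^\delta$, $\Omega=(K+|\mathsf D|)^{1/2}$ and $B=\Omega^{-1}\mathsf V\Omega^{-1}$. Since $(\Omega^{-2})_{xx}\prec1/N$, we have $c_n\sum C_{pq}\Omega^{-2}C_{pq}^*\prec1+nP$ as quadratic forms. Applying (15) to $B^{2j-1}$, as in [23], gives
$$\mathbb E\operatorname{Tr}B^{2j}\prec\mathbb E\operatorname{Tr}\big[(K^{-1}+n^{-1/2}|B|)B^{2j-2}\big].$$
Hence $\|B\|\prec K^{-1/2}$. Gaussian integration by parts gives the same bound with $\mathsf X$ in place of $\mathsf V$.

Put $\mathsf W=\sqrt\theta\,\mathsf V+\sqrt{1-\theta}\,\mathsf{vX}$ and $\mathsf G=(\mathsf D+\mathsf W-z)^{-1}$. A Neumann series gives $\|\Omega\,\mathsf G(z+iK)\,\Omega\|\le C$. Two uses of the resolvent identity then give $\|\Omega\,\mathsf G(z)\,\Omega\|\le CK$. With $\mathsf R=(\mathsf D-z)^{-1}$, expand $\mathsf G=\mathsf R-\mathsf{RWR}+\mathsf{RWGWR}$. Since $\delta$ is arbitrary,
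$$(\mathsf G-\mathsf R)_{yy'}\prec|\mathsf R_{yy}\mathsf R_{y'y'}|,\qquad\text{so}\qquad\sum_{y,y'}|\mathsf G_{yy'}|\prec1 .$$
By Cauchy's estimate, the sum of the absolute values of all second derivatives of $F$ in the matrix entries is $O_\prec(1)$. Comparing (15) with the Gaussian identity gives $\partial_\theta\mathbb EF\prec n^{-1/2}$.

*Removing distant levels.* Consider $\mathsf D+\mathsf{vX}$ for any diagonal $\mathsf D$. Now let $K$ be large and fixed, and call $i$ far if $|\mathsf D_i|>K$. Put $\mathfrak s=\sum_{\rm far}1/\mathsf D_i$, and assume $|\mathfrak s|\le C$. Replace the far entries by $\mathsf D_i/\theta$, and let $t_\theta(z)$ be the trace of the new resolvent. Evaluate $F$ on
$$S_\theta(z)=t_\theta\big(z+(1-\theta)\mathsf v^2\mathfrak s\big)+(1-\theta)\mathfrak s .$$

Let $\mathsf G^{(i)}$ be the resolvent of the $i$th minor, and $v_i$ the removed column. Then
$$\partial_\theta t_\theta=\sum_{\rm far}\theta^{-2}\mathsf D_i\mathsf G_{ii}^2\,\big(1+v_i^*(\mathsf G^{(i)})^2v_i\big).$$
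Also $t_\theta-\operatorname{Tr}\mathsf G^{(i)}=\mathsf G_{ii}(1+v_i^*(\mathsf G^{(i)})^2v_i)$, which is always $O(1)$. On the support of $\nabla f$, the traces $\operatorname{Tr}\mathsf G^{(i)}$ are therefore bounded, and so is $\|\mathsf G^{(i)}\|_{\rm HS}$.

Given such a minor, the quadratic forms in $v_i$ have exponential tails. Schur's formula gives $\mathsf G_{ii}=\theta/\mathsf D_i+O(\theta^2/\mathsf D_i^2)$ in every $L^j$. We may thus replace $\nabla f$ by its value for the minor, average over $v_i$, and replace back, at a cost $O(\mathsf D_i^{-2})$. This turns $\partial_\theta t_\theta$ into $\mathfrak s(1+\mathsf v^2t_\theta')$, which cancels the explicit $\theta$-derivative of $S_\theta$. Hence $|\partial_\theta\mathbb EF|\le C\sum_{\rm far}\mathsf D_i^{-2}$. At $\theta=0$ only the near block remains.

By Lemma 1(a,b), the near entries converge to a Poisson process on $[-K,K]$. Moreover, in probability,
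$$\sum_{\rm far}\mathsf D_i^{-2}=O(1/K),\qquad\mathfrak s=\operatorname{Re}m/\rho(E)+O(K^{-1/2})+o(1).$$
The same holds for independent energies of density $\rho$. It also holds for independent Cauchy energies whose Stieltjes transform at $E$ equals $m$. As $|t_\theta'|\le|t_\theta|/\operatorname{Im}z$, the function $F$ is Lipschitz in $\mathfrak s$. Letting $n\to\infty$ and then $K\to\infty$, we see that $\mathbb EF$ converges to the same limit in all three models.

No mass escapes. In the Cauchy model, integration by residues in each energy gives $\mathbb E\phi(S(z))\to\phi(m/\rho(E))$ for $\phi(S)=it/(S+it)$, and large $t$ gives tightness. So the finite dimensional laws of the Herglotz functions $S$ converge to a common limit. The point processes then do too. ∎

**(ii) $\Delta_2\ll\Gamma\ll\Delta_1$.** Let $\Sigma_2(\ell)$ be the variance of the number of levels of $H$ in $[E-\ell/2,E+\ell/2]$.

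**Theorem 3.** *In regime (ii), let $n^{\gamma/2}\le\ell/\Delta_2\le n^{1-\gamma}$. Then (1) holds. Moreover, let $f\in C_c^\infty(\mathbb R)$ be real, with $\int f\ne0$ and $\hat f(k)=\int f(t)e^{-ikt}dt$. Then $\sum_\alpha f((\lambda_\alpha-E)/\ell)$ is asymptotically Gaussian, with variance*
$$(1+o(1))\int\frac{dk}{2\pi}\,|\hat f(k)|^2\Big(\frac{|k|}{2\pi}+\frac\ell{\Delta_2}e^{-\Gamma|k|/\ell}\Big).\tag{16}$$

The first term will come from the eigenvectors of $h$, and the second from its eigenvalues. In the next three lemmas we condition on a regular spectrum.

**Lemma 4.** *Let $G,G'$ be resolvents covered by Lemma 2, or their adjoints. Let $F\prec1$ be invariant under permutations of the sites, with $D_{qp}F\prec|U|$. Then*
$$\mathbb E[\mathcal XF]\prec(|U|\Lambda+g^{-1/2})\Lambda,$$
$$\mathbb E\big[G_{pq,pp}(G'_{pp,pq}-G'_{pq,qq})F\big]=\mathbb E\Big[\frac{\operatorname{Tr}GPG'}{nN}F\Big]+O_\prec\big(|U|\Lambda\Lambda'+g^{-1/2}(\Lambda+\Lambda')\big).$$

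*Proof.* For distinct $p,q,r$, equation (2) gives the following identities. The errors are $O_\prec(|U|\Lambda\Lambda')$, with $\Lambda'=\Lambda$ in the last one.
$$D_{qr}(G_{pq,qq}G'_{qq,pr})\simeq G_{pr,qq}G'_{qq,pr}-G_{pq,qq}G'_{qq,pq}+\sqrt2\,G_{pq,qq}G'_{qr,pr},$$
$$D_{rq}(G_{pr,pp}G'_{pq,qq})\simeq G_{pq,pp}G'_{pq,qq}-\sqrt2\,G_{pr,pp}G'_{pq,qr},$$
$$D_{qr}\big((G_{qq,qq}-d)G_{pq,pr}\big)\simeq(G_{qq,qq}-d)(G_{pr,pr}-G_{pq,pq})+\sqrt2\,G_{qr,qq}G_{pq,pr}.$$
Multiply by $F$ and take expectations. The left sides are within the error, by integration by parts. Expectations do not depend on the labels, so we may average over them.

In each term with $\sqrt2$, one label occurs only in the last factor, once on each side. Averaging over it gives an entry of $\varrho(G')/n$ or $\varrho(G)/n$, up to negligible terms. By (7) and Cauchy–Schwarz, these three terms are within the error.

In the first identity, the average of $G'_{qq,pr}G_{pr,qq}$ over $p,r$ is $N^{-1}(G'G)_{qq,qq}+O_\prec(\Lambda\Lambda'/n)$. In the third, subtract $s$ from both $G_{pr,pr}$ and $G_{pq,pq}$, and note that the average of $G_{qq,qq}-d$ over $q\ne p,r$ is $O_\prec(\Lambda/n)$. Both claims follow. ∎

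Put $X(z)=N\eta\,(s-\mu)$ at $u=U$. Then $X\prec1$, and by (2) and Cauchy's estimate,
$$D_{qp}X=\sqrt2\,U\eta\,\partial_z(G_{pp,pq}-G_{pq,qq})\prec|U|\Lambda .\tag{17}$$

**Lemma 5.** *Fix $\nu>0$. Let $z,z_1,\dots,z_k$ have real parts within $1/n$ of $E$, with $\operatorname{Im}z>0$ and $n^\nu\le N\eta\le N\eta_i\le g^{2/3}$. For a fixed polynomial $F$ in the $X(z_i)$,*
$$\mathbb E[X(z)F]=-\sum_{i:\,\operatorname{Im}z_i<0}\frac{\eta\eta_i}{(z-z_i)^2}\,\mathbb E[\partial_iF]+O(n^{-c}),\qquad c=c(\nu,\gamma)>0 .$$

*Proof.* Set $\mu=\mu(z)$ and $z_u=z+\sigma_U(\mu)-\sigma_u(\mu)$. This curve does not depend on $W$, and it obeys (11). Along it $s-\mu\prec1/\kappa_u$, and $s=\mu$ at $u=0$. We have
$$\frac{ds}{du}=\frac nN\Big[\big((1+u\mu)^{-2}-(1+us)^{-2}\big)\partial_zs-\partial_zR\Big].$$
Since $\partial_zs\prec n^{-c}/\eta_u$, the first term integrates to $O_\prec(n^{-c}/\kappa)$.

Put $t=\Gamma(U-u)/U$, and fix an exponent $a>0$ much smaller than the other exponents gained below. As in (14), the range $t>n^a\eta$ contributes $O_\prec(n^{-a}+g^{-1/6})$ to $X(z)$. Since $\Gamma=2(n/N)U^2\operatorname{Im}m$, we get
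$$X(z)=-\frac{N\eta}{2U\operatorname{Im}m}\int_0^{n^a\eta}\partial_zR(u,z_u)\,dt+O_\prec(n^{-c}).\tag{18}$$
In this range $u=U(1+O(n^{-c}))$.

Take $|\zeta-z_u|\le\eta/4$. Integrate (12) by parts against $F$, and use (17) and Lemma 4. This gives
$$\mathbb E[R(u,\zeta)F]=-\frac UN\sum_i\eta_i\,\mathbb E\big[\partial_iF\;\partial_{z'}\Phi(\zeta,z')|_{z'=z_i}\big]+O\Big(\frac{|U|n^{-c}}{N\eta}\Big),\tag{19}$$
where $\Phi=n^{-1}\operatorname{Tr}GPG'$, $G=G(u,\zeta)$ and $G'=G(U,z')$.

Summing Lemma 3 over product states gives
$$\Phi=b_{12}N^{-1}\operatorname{Tr}GG'+O_\prec\big((|U|\kappa^{-1/2}+n^{-1/2})/\eta\big).$$
Insert this into the trace of $G-G'=G(\zeta-z'+(U-u)V)G'$. Let $m'=m$ or $\bar m$ according to the sign of $\operatorname{Im}z'$. We obtain
$$\Big[\zeta-z'+(U-u)\frac nN(b_{12}-1)\Big]\frac{\operatorname{Tr}GG'}N=m-m'+O_\prec(n^{-c}).$$
Since $b_{12}-1=-U(m+m')+O_\prec(|U|n^{-c})$, the bracket equals
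$$\zeta-z_u+z-z'+it\,\mathbf 1(\operatorname{Im}z'<0)+O_\prec(n^{-c}\eta).$$
For $\operatorname{Im}z'<0$ it follows that
$$\Phi=\frac{2i\operatorname{Im}m}{\zeta-z_u+z-z'+it}+O_\prec(n^{-c}/\eta).$$
For $\operatorname{Im}z'>0$ we get $\Phi\prec n^{-c}/\eta$ when $|\zeta-z_u+z-z'|\ge\eta/8$. The maximum principle in $z'$ extends this to the excluded disc.

Insert these values in (19) and (18), using Cauchy's estimate. The lemma follows from $\int_0^\infty i\,\partial_z\partial_{z'}(z-z'+it)^{-1}dt=-(z-z')^{-2}$. The tail $t>n^a\eta$ contributes $O(n^{-a})$ after multiplication by $\eta\eta_i$. ∎

A sharp count also feels the scales $N\eta\le n^\nu$, where a bound with $\prec$ is too crude to see a logarithm. The next lemma controls them. Fix a small $a>0$, and put $\eta_1=n^a/N$. Let $\theta$ be an independent uniform variable on $[-\eta_1,\eta_1]$.

**Lemma 6.** *For $|E'-E|\le1/(2n)$ and all sufficiently small $\nu>0$,*
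$$\mathbb E\Big(\operatorname{Re}\int_0^{n^\nu/N}N\big(s(U,E'+\theta+i\eta)-m\big)\,d\eta\Big)^2\le C(1+\nu\log n)$$
*for large $n$, with $C$ independent of $\nu$.*

*Proof.* Let $b=|1+Um|^{-2}$ and $Q=P/n-b/N$. We first show that $Q$ has small diagonal elements $Q_{\alpha\alpha}$ in the eigenbasis of $H$.

Take $G=G(U,E'+i\eta_1)$, $G_1,G_2\in\{G,G^*\}$ and $\Xi=G_1QG_2$. For small $a$ we have $s-m\prec\Lambda$ and $1/n\le U^2\Lambda^3$. Every site entry of $\Xi=\Theta+(b_{12}-b)G_1G_2/N$ is then $O_\prec(|U|\Lambda^3)$. For $\Theta$ this is Lemma 3. If $G_1\ne G_2$, use $b_{12}-b\prec|U|\Lambda$ and $GG^*=\operatorname{Im}G/\eta_1$. If $G_1=G_2$, use $b_{12}-b\prec|U|$ and $(G^2)_{xx'}\prec\Lambda/\eta_1$.

By (2),
$$D_{qp}\Xi_{pq,pp}=\sqrt2\,(\Xi_{pp,pp}-\Xi_{pq,pq})+O_\prec(U^2\Lambda^3).$$
As $b=1+O(U)$, this gives $\mathbb E\operatorname{Tr}Q\Xi\prec U^2\Lambda^3$. The same bound follows for $\mathbb E\operatorname{Tr}(Q\operatorname{Im}G)^2$, which is a sum of nonnegative terms. Therefore
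$$\mathbb E\sum_{|\lambda_\alpha-E'|\le2\eta_1}Q_{\alpha\alpha}^2\prec\eta_1^2U^2n^{-3a/2}.\tag{20}$$

Now let $\nu<a/2$ and $z=E'+\theta+\zeta$, with $\zeta$ deterministic, $|\zeta|\le Cn^\nu/N$ and $|\operatorname{Im}\zeta|\ge c/N$. At the points $z_j=E'+\theta+ijn^{a/2}/N$, $1\le j\le k$, equations (9) and (13) give
$$\operatorname{Tr}QG=d-bs=Ub|m|^2+O_\prec(|U|n^{-a/4}).$$
Interpolate from these points to $z$. The Lagrange coefficients are bounded, and the remainder is
$$\sum_\alpha\frac{Q_{\alpha\alpha}}{\lambda_\alpha-z}\prod_{j=1}^k\frac{z-z_j}{\lambda_\alpha-z_j}.$$
For large fixed $k$, the levels with $|\lambda_\alpha-E'|>2\eta_1$ contribute $O(n^{-2})$. There are $O_\prec(n^a)$ other levels. For each of them the product is bounded, and $\mathbb E_\theta|\lambda_\alpha-z|^{-1}\le C\log n/\eta_1$. Cauchy–Schwarz and (20) give
$$\mathbb E\big|d(z)-bs(z)-Ub|m|^2\big|\prec|U|n^{-a/4}.$$

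Substituting $d=bs+Ub|m|^2$ turns the left side of (12) into $Ub\,Y$, where $Y=(s-m)(s-\bar m)$. Let $F$ be a polynomial in values $s(z_i')$, at points of the same form as $z$. Integrate (12) by parts and use Lemma 4. Note that $n^{-1}\operatorname{Tr}GPG'$ is the divided difference of $d$. Dividing by $Ub$, we obtain
$$\mathbb E[Y(z)F]+\frac1{N^2}\sum_i\mathbb E\Big[\partial_iF\;\partial_{z_i'}\frac{s(z)-s(z_i')}{z-z_i'}\Big]=O(n^{-c}),\tag{21}$$
with $c$ independent of $\nu$.

Take $\operatorname{Im}z=\kappa/N>0$ and $F=Y\bar Y^2$. The differentiated quotients are at most $N^2\operatorname{Im}s/\kappa^2$. Hence
$$\mathbb E|Y|^4\le C\kappa^{-2}\,\mathbb E\big[|Y|^2(1+|Y|)\big]+O(n^{-c}).$$
Since $|Y|\ge|s-m|\operatorname{Im}m$, this gives $\|s-m\|_4\le C/\kappa$ for small $\nu$.

Next take $F=s(z')-m$ or its conjugate, with $\operatorname{Im}z'=\kappa'/N$ and $\kappa'\le\kappa/2$. Use $Y=2i(s-m)\operatorname{Im}m+(s-m)^2$ in (21), and Cauchy's estimate for $s'(z')$. We get
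$$|\mathbb E[(s(z)-m)F]|\le C\big(\kappa^{-2}+\kappa^{-1}\kappa'^{-2}\big).$$
For $\kappa/2\le\kappa'\le\kappa$ this bound follows from Cauchy–Schwarz. Its integral over $1\le\kappa'\le\kappa\le n^\nu$ is $O(\nu\log n)$.

Finally, the range $\eta\le1/N$ contributes at most $C(1+|s|)$ to the integral in the statement, with $s$ taken at height $1/N$. This follows from $|\arctan(1/t)-t/(1+t^2)|\le C/(1+t^2)$. ∎

*Proof of Theorem 3.* Irregular spectra contribute negligibly. Let $f_\ell=f((\cdot-E)/\ell)$, where $f$ is smooth or is the indicator of $[-\frac12,\frac12]$. Split
$$\sum_\alpha f_\ell(\lambda_\alpha)=\mathcal A+\mathcal B,\qquad\mathcal A=\frac N\pi\int f_\ell(t)\operatorname{Im}\mu(t+i0)\,dt .$$
The term $\mathcal A$ depends only on the $\epsilon_A$.

For smooth $f$, take an almost analytic extension $\tilde f_\ell$ supported in $\eta\le\ell$, with $|\bar\partial\tilde f_\ell|\le C\eta/\ell^2$. Then
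$$\mathcal B=\frac1\pi\int\bar\partial\tilde f_\ell(z)\,X(z)\,\frac{d^2z}\eta .\tag{22}$$
For the indicator, with $E_\pm=E\pm\ell/2$, deforming the contour gives
$$\pi\mathcal B=\operatorname{Re}\int_0^\ell\big[X(E_-+i\eta)-X(E_++i\eta)\big]\frac{d\eta}\eta+\operatorname{Im}\int_{E_-}^{E_+}X(t+i\ell)\frac{dt}\ell .\tag{23}$$
In both cases $\mathcal B\prec1$, by Theorem 1 and the last inequality in the proof of Lemma 6.

We first treat $\mathcal A$. Put $\xi=s_0-\mathbb Es_0$, and let $\mu_n$ solve (4) with $\mathbb Es_0$ in place of $s_0$. Subtracting the two equations gives
$$\mu-\mu_n=(1+O(n^{-c}))\,\xi\big(z+\sigma_U(\mu_n)\big).$$
By Lemma 1(a), $\|\xi(w)\|_2\le C(N\operatorname{Im}w)^{-1/2}$ for $c\Gamma\le\operatorname{Im}w\le Cn^{-1-\gamma}$. Also $|\sigma_U(\mu_n)-\sigma|\le n^{-c}\Gamma$. Hence, for $0\le\operatorname{Im}z\le\ell$,
$$\|\mu(z)-\mu_n(z)-\xi(z+\sigma)\|_2\le n^{-c}\big(N(\eta+\Gamma)\big)^{-1/2}.$$
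Integrate this analytic function as in (22) or (23). We find that $\mathcal A$ equals a constant plus $Z_F$, up to an $L^2$ error $n^{-c}N\ell\,(N(\ell+\Gamma))^{-1/2}$. Here
$$F(\epsilon)=\frac1\pi\int f_\ell(t)\operatorname{Im}\frac1{\epsilon-t-\sigma}\,dt .$$
By Lemma 1(a) and Plancherel's identity,
$$\operatorname{Var}Z_F=(1+o(1))\frac\ell{\Delta_2}\int\frac{dk}{2\pi}|\hat f(k)|^2e^{-\Gamma|k|/\ell}\asymp\frac{N\ell^2}{\ell+\Gamma}.\tag{24}$$
The lower bound uses $\int f\ne0$. So the error is negligible. Lemma 1(c), applied to $(1+\Gamma/\ell)F$ on the scale $\ell+\Gamma$, shows that $\mathcal A$ is asymptotically Gaussian. For the indicator, the main term in (24) equals $g\mathcal V(\ell/\Gamma)$.

If $N\ell>g^{2/3}$, then (24) is at least $cg^{1/3}$. It dominates both $\mathcal B$ and the first terms of (1) and (16), and we are done. Assume therefore that $N\ell\le g^{2/3}$.

Apply Lemma 5 repeatedly, always to the factor with the smallest $\eta$, conjugating if necessary. Conditionally on the spectrum, the moments of $X$ obey Wick's rule up to $O(n^{-c})$. The covariance is $-\eta\eta'(z-z')^{-2}$ between opposite half planes, and zero within one half plane.

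In (22), the region $N\eta\le n^{\gamma/4}$ is negligible. For $\operatorname{Im}z>0>\operatorname{Im}z'$, write $-(z-z')^{-2}=\int_0^\infty ke^{ik(z-z')}dk$ and apply Stokes' formula. The conditional moments of $\mathcal B$ converge, uniformly in the regular spectrum, to those of a centered Gaussian of variance $(2\pi)^{-2}\int|k||\hat f|^2dk$. Thus $\mathcal B$ is asymptotically independent of $\mathcal A$. This proves the statement for smooth $f$.

In (23), the horizontal integral and the covariance of the two vertical integrals over $N\eta\ge n^\nu$ are $O(1)$. Each of these vertical integrals has conditional mean $o(1)$. Its real part has second moment
$$\frac12\iint_{[n^\nu/N,\,\ell]^2}\frac{d\eta\,d\eta'}{(\eta+\eta')^2}+o(1)=\frac12\log\frac{N\ell}{n^\nu}+O(1).$$

In the range $N\eta\le n^\nu$ we may replace $\mu$ by $m$, at a cost $n^{\nu-c}$. The substitution $h\mapsto h-\theta/2$ translates $H$ by $-\theta$. It changes the GUE law by $O(n\eta_1)$ in total variation. Since the integrals are $O_\prec(n^\nu)$, Lemma 6 bounds their unconditional second moments by $C(1+\nu\log n)$.

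Now $\log(\ell/\Delta_2)\ge\frac\gamma2\log n$. By Cauchy–Schwarz, this last range changes the total variance by a relative amount $O(\sqrt\nu)$. Letting $\nu\to0$ after $n\to\infty$ proves (1). ∎

We close with the consequences for the two particle Thouless energy. Fix a threshold $\varepsilon_0>0$; Ref. [4] uses $\varepsilon_0=0.2$. Let $E_U$ be the smallest $\ell\ge n^{\gamma/2}\Delta_2$ at which $\Sigma_2(\ell)$ reaches $1+\varepsilon_0$ times the GUE value $\pi^{-2}\log(\ell/\Delta_2)$. Since $\mathcal V(t)\sim t^2/\pi$ for small $t$, equation (1) gives, throughout regime (ii),
$$\frac{E_U}{\Delta_2}=(1+o(1))\Big(\frac{\varepsilon_0\,g\log g}{2\pi}\Big)^{1/2}=(1+o(1))\,\rho(E)\,|U|\sqrt{\varepsilon_0\,n\log g}\,.$$
So $E_U/\Gamma\to0$. The identification of $E_U$ with $\Gamma$ proposed in [4] does not hold asymptotically in this model.

The width $\Gamma$ has two other roles. It is the width of the strength function in (5). It is also the scale above which the number variance takes the Poisson value, since $\mathcal V(t)\sim t$ for large $t$.

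Ref. [4] also left open the form of the effective interaction between levels. Equation (16) corresponds to the smoothed form factor $\tau+e^{-2\pi g\tau}$, where $\tau=|k|\Delta_2/(2\pi\ell)$. If the pair potential is defined as the inverse of the density covariance, as in [24], its Fourier transform is proportional to $(\tau+e^{-2\pi g\tau})^{-1}$ on the scales covered by Theorem 3.

In summary, for two Hubbard particles in a GUE dot we have derived the GMPB local statistics when $\Gamma$ is of order $\Delta_2$. In regime (ii) we have derived the Breit–Wigner law and the number variance. We have not treated time reversal invariant dots, interactions of order one, or the range in which $g$ diverges more slowly than any power of $n$. We prove nothing about the pair localization length itself.
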